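# Per-Arm Sample Complexity of Combinatorial Pure Exploration, Instance by Instance

Claude

*Autonomous unpublished manuscript*

**Abstract**

In combinatorial pure exploration, a learner samples $n$ arms in order to identify the best member of a family of subsets. For every family and every mean vector $\boldsymbol w$ with a unique optimum, we determine which per-arm sample budgets suffice to stop on $\boldsymbol w$ and on all instances whose gaps are at least as large. Up to a factor $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$, the answer is a single Gaussian width condition, under which the empirically best set is already correct. The lower bound holds for adaptive algorithms, even if they are told the optimal set and only have to check it. Thus the Gaussian width in existing upper bounds is the optimal per-arm guarantee on every instance. The proof rests on a result about testing: for every system of subset-sum inequalities, the test based on the largest empirical violation is minimax optimal up to $n^{o(1)}$. For real-valued actions this fails by a polynomial factor.

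## 1 Introduction

The analysis of combinatorial pure exploration in [1] proceeds arm by arm. The CGapExp algorithm pulls arm $e$ at most $\tilde O(\mathrm{width}(\mathcal M)^2/\Delta_e^2)$ times, and every correct algorithm pulls it $\Omega(1/\Delta_e^2)$ times in expectation. That paper conjectures that the difference reflects a real cost of exchange sets. As evidence, it lower-bounds the number of pulls inside a single exchange set. This raises a general question: *what is the complete set of constraints on the numbers of pulls?*

The obvious candidate is one constraint for each competitor of the optimal set, requiring the noise on that competitor to be smaller than its gap. Existing algorithms pay more, because they control the noise on all competitors simultaneously. There can be exponentially many competitors, and the two requirements can differ by a factor of $n$ in samples. Known lower bounds justify the extra cost by hiding the optimal set among many possibilities. They do not say whether a learner that already has the right answer could stop earlier by using a better test.

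We show that it cannot, on any instance of any family. Fix a mean vector $\boldsymbol w$ and a budget for each arm. Suppose that some algorithm can confirm the optimal set within these budgets whenever the gaps are at least those of $\boldsymbol w$. Then, with budgets only $n^{o(1)}$ times larger, maximizing the empirical means finds that set without any advice (Theorem 1). This determines the best per-arm guarantee for every instance and every confidence level (Theorem 2). It also determines the number of semi-bandit rounds needed for families that are covered by few feasible sets (Corollary 1).

The result has two limits. The factor $n^{o(1)}$ is larger than polylogarithmic, and we do not know whether this is necessary. Also, the theorem concerns budgets for individual arms. Section 5.2 shows that it would be false for a budget on the total number of pulls alone.

### 1.1 Related Work

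The upper bounds of [1] were sharpened by Gabillon et al. [10] and by Cao and Krishnamurthy [5]. Chen et al. [7] proved the lower bound with one constraint per competitor and matched it up to $\log|\mathcal M|$ and logarithmic factors. They constructed particular families on which the factor $\log|\mathcal M|$ is needed to search for the optimum, although each of their instances is cheap to confirm. The separation of search from verification also underlies the method of Karnin [12].

The closest work is that of Katz-Samuels et al. [13], who replaced the union bound by a Gaussian width. They proved that this width is necessary for the non-interactive maximum likelihood rule. Our lower bound applies to every decision rule and to every sampling strategy that respects the budgets, and it does not hide the answer.

For linear bandits, Maiti et al. [16] characterized the minimax complexity of non-adaptive $\epsilon$-best arm identification by a Gaussian width. They and Meisami [17] studied estimation of the optimal value for specific action sets, including the ball and the cube. Tests of positivity constraints were studied by Juditsky and Nemirovski [11], and tests for convex cones under Euclidean separation by Wei et al. [20].

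Our proof uses several known ideas. Lower bounds by moment matching go back to [15, 4]. The construction of Stein kernels from a Poincaré inequality is due to Courtade et al. [8], and its iteration to Fathi [9]. The link between maximal correlation and second derivatives of entropy appears in [2]. Finding many near-optima by perturbing a Gaussian field is the idea behind the multiple valley theorems of Chatterjee [6].

**Notations.** For $\boldsymbol v\in\mathbb R^n$ and $S\subseteq[n]$, let $v(S)=\sum_{e\in S}v(e)$, and let $\boldsymbol\chi_S$ be the incidence vector of $S$. We write $\triangle$ for symmetric difference, $\circ$ for the element-wise product, and $\boldsymbol g$ for a standard Gaussian vector. Logarithms are natural, and $n\ge3$. Throughout,
$$L=\exp\big(C\sqrt{\log n\,\log\log n}\big),$$
where $C$ is a sufficiently large absolute constant.

## 2 Pure Exploration with Per-Arm Budgets

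**Problem formulation.** Each pull of arm $e\in[n]$ returns an independent Gaussian reward with unit variance. The family $\mathcal M\subseteq2^{[n]}$ has at least two members. An algorithm is *$\delta$-correct* if, for every mean vector, the probability that it stops and outputs a non-optimal set is at most $\delta$.

Fix a mean vector $\boldsymbol w$ with a unique optimal set $M_*$. For any mean vector $\boldsymbol w'$, let $\Delta_{\boldsymbol w'}(M)=w'(M_*)-w'(M)$. The instances that are at least as easy as $\boldsymbol w$ form the set
$$\mathrm{Easy}(\boldsymbol w)=\{\boldsymbol w':\ \Delta_{\boldsymbol w'}(M)\ge\Delta_{\boldsymbol w}(M)\text{ for all }M\in\mathcal M\}.$$
All of them have the optimal set $M_*$.

**Per-arm guarantees.** An *allocation* is a vector $\boldsymbol\tau$ of positive integers. A $\delta$-correct algorithm has *per-arm guarantee $\boldsymbol\tau$ at $\boldsymbol w$* if the following holds on every instance in $\mathrm{Easy}(\boldsymbol w)$: with probability at least $1-\delta$, it stops after pulling each arm $e$ at most $\tau_e$ times. Any per-arm bound that is non-increasing in the gaps is a guarantee of this kind. The bound for CGapExp is an example.

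**Verifiers.** An algorithm is *$\boldsymbol\tau$-bounded* if it never pulls any arm $e$ more than $\tau_e$ times. It may be adaptive and randomized, and it may depend on $\mathcal M$ and $\boldsymbol w$. It is a *$\delta$-verifier* for $\boldsymbol w$ if

- it accepts with probability at least $1-\delta$ on every instance in $\mathrm{Easy}(\boldsymbol w)$, and
- it accepts with probability at most $\delta$ on every instance for which $M_*$ is not optimal.

## 3 Algorithm, Gaussian Width and Main Result

We first describe a simple verifier. Our main result says that no verifier is substantially better.

**Algorithm.** The verifier spends its whole budget and accepts if every empirical gap is at least half of the corresponding gap of $\boldsymbol w$. This takes one call to a maximization oracle.

**Algorithm 1** Empirical verification

**Require:** Reference vector $\boldsymbol w$ with optimal set $M_*$; allocation $\boldsymbol\tau$.

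1. Pull each arm $e$ exactly $\tau_e$ times, and let $\bar{\boldsymbol w}$ be the empirical means.
2. Set $\tilde{\boldsymbol w}\leftarrow\bar{\boldsymbol w}-\boldsymbol w/2$.
3. Accept if and only if $\tilde w(M_*)=\max_{M\in\mathcal M}\tilde w(M)$.

### 3.1 Analysis

**Gaussian width.** Let $Z(e)\sim\mathcal N(0,1/\tau_e)$ be independent. For $M\ne M_*$, put $Z_M=(Z(M)-Z(M_*))/\Delta_{\boldsymbol w}(M)$. Define
$$\gamma(\boldsymbol w,\boldsymbol\tau)=\mathbb E\max_{M\neq M_*}(Z_M)_+,\qquad \omega(\boldsymbol w,\boldsymbol\tau)=\max_{M\ne M_*}\sqrt{\operatorname{Var}Z_M},$$
$$\Gamma_\delta(\boldsymbol w,\boldsymbol\tau)=\gamma(\boldsymbol w,\boldsymbol\tau)+\omega(\boldsymbol w,\boldsymbol\tau)\sqrt{2\log(1/\delta)}.$$
These quantities make sense for positive real $\boldsymbol\tau$. They are non-increasing in each $\tau_e$, and multiplying $\boldsymbol\tau$ by $c$ divides them by $\sqrt c$.

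**Main result.**

**Theorem 1.** *Fix any $\mathcal M$, any $\boldsymbol w$ with a unique optimal set, any allocation $\boldsymbol\tau$ and any $\delta\in(0,1/3]$.*

*(a) If $\Gamma_\delta(\boldsymbol w,\boldsymbol\tau)\le1/2$, then Algorithm 1 is a $\delta$-verifier. Moreover, on every instance in $\mathrm{Easy}(\boldsymbol w)$, the set $M_*$ is the unique maximizer of $\bar w(M)$ with probability at least $1-\delta$.*

*(b) If there is a $\boldsymbol\tau$-bounded $\delta$-verifier for $\boldsymbol w$, then $\Gamma_\delta(\boldsymbol w,\boldsymbol\tau)\le L+3$.*

**Remarks.** If $\boldsymbol\tau$ suffices to verify $M_*$ by any method, then $\lceil4(L+3)^2\rceil\boldsymbol\tau$ suffices to find it by empirical maximization.

The theorem has a direct reading in terms of the exchange classes of [1]. For $M\ne M_*$, an exchange class supplies an exchange set with nonempty support $E\subseteq M\triangle M_*$ such that $M\triangle E$ and $M_*\triangle E$ are both feasible. Repeating this with $M\triangle E$ partitions $M\triangle M_*$ into such supports. Noise and gaps are additive over the parts, so both maxima above may be restricted to sets that are one exchange away from $M_*$.

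The condition on $\omega$ is therefore one constraint per exchange set. The condition on $\gamma$ is one further constraint on all exchange sets jointly. Theorem 1 says that these constraints are necessary and that there are no others. Counting supports gives $\gamma\le\omega\sqrt{2\,\mathrm{width}(\mathcal M)\log(n+1)}$, so the joint constraint matters for families of large width, such as matchings and paths.

## 4 Lower Bound

Following [13], define the optimal design values
$$\gamma^*=\inf_{\boldsymbol\tau}\ \gamma(\boldsymbol w,\boldsymbol\tau)^2\sum_e\tau_e,\qquad \rho^*=\inf_{\boldsymbol\tau}\ \omega(\boldsymbol w,\boldsymbol\tau)^2\sum_e\tau_e,$$
where $\boldsymbol\tau$ ranges over positive real vectors. The definition in [13] omits the positive part, which changes $\gamma$ by at most $\omega$.

**Theorem 2.** *Use the notation of Theorem 1, and let $\delta\le1/6$. If a $\delta$-correct algorithm has per-arm guarantee $\boldsymbol\tau$ at $\boldsymbol w$, then*
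$$\sum_e\tau_e\ \ge\ \frac{\gamma^*+2\rho^*\log(1/2\delta)}{(L+3)^2}.$$
*Conversely, some $\delta$-correct algorithm has a per-arm guarantee at $\boldsymbol w$ with $\sum_e\tau_e=O(\gamma^*+\rho^*\log(1/\delta)+n)$.*

The algorithm of [13] attains this total without knowing $\boldsymbol w$, up to factors logarithmic in $n$ and in the gaps.

Both lower bounds come from the following statement about testing a system of inequalities.

**Theorem 3.** *Let $\mathcal S$ be a nonempty family of nonempty subsets of $[n]$. Let $\boldsymbol d\in\mathbb R^n$ satisfy $d(S)>0$ for all $S\in\mathcal S$, and let $\boldsymbol\sigma\in(0,\infty)^n$. Define*
$$\phi(\boldsymbol v)=\max_{S\in\mathcal S}\frac{v(S)_+}{d(S)},\qquad\gamma=\mathbb E\,\phi(\boldsymbol\sigma\circ\boldsymbol g).$$
*No randomized test based on $\boldsymbol v+\boldsymbol\sigma\circ\boldsymbol g$ both accepts with probability at least $2/3$ whenever $\phi(\boldsymbol v)=0$ and rejects with probability at least $2/3$ whenever $\phi(\boldsymbol v)\ge\gamma/L$.*

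By Markov's inequality, thresholding $\phi$ of the observation at $3\gamma$ does separate $\phi(\boldsymbol v)=0$ from $\phi(\boldsymbol v)>6\gamma$.

**Outline of the proof.** The difficulty is that the null vectors must satisfy *all* inequalities exactly. These include inequalities for small sets with tiny gaps, and for sets that overlap the one we try to violate. The construction has three steps.

1. We find a point near the boundary of the null region at which many inequalities are almost tight. A convex penalty on set sizes leaves room in the inequalities for smaller sets.
2. We draw sets $A_1,\dots,A_q$ independently from the almost tight ones and add a linear combination of their centered incidence vectors. For a suitable distribution of the sets, the noisy observation reveals essentially only the first $q-1$ power sums of the coefficients.
3. We take the first coefficient positive and the others small and negative. The perturbation is then nonnegative on $A_1$ and nonpositive elsewhere, so no set gains more than $A_1$. The expected gain of $A_1$ depends on the first coefficient, which those power sums do not determine.

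## 5 Extensions

### 5.1 Semi-Bandit Feedback

Suppose that in each round the learner plays a feasible set and observes an independent reward from each of its arms. A learner that uses at most $T$ rounds is $T\boldsymbol1$-bounded, however it adapts. Let $N$ be the smallest number of feasible sets that cover $\bigcup_{M\in\mathcal M}M$. Cycling through such a cover implements Algorithm 1, so Theorem 1 gives the following.

**Corollary 1.** *For $\delta\le1/3$, the smallest number $T$ of rounds that admits a $\delta$-verifier for $\boldsymbol w$ satisfies*
$$\Gamma_\delta(\boldsymbol w,\boldsymbol1)^2/(L+3)^2\ \le\ T\ \le\ N\big\lceil4\,\Gamma_\delta(\boldsymbol w,\boldsymbol1)^2\big\rceil.$$

For perfect matchings of a regular bipartite graph, $N$ equals the degree. If the degree is $n^{o(1)}$, the corollary determines the adaptive complexity at every instance up to $n^{o(1)}$.

### 5.2 Real-Valued Actions and Total Budgets

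Theorem 3 is specific to sets. Replace the incidence vectors by the vectors $(1,\boldsymbol u)$ with $\|\boldsymbol u\|_2=1$, and take $\boldsymbol d=(1,\boldsymbol0)$ and unit noise. Then $\phi(x,\boldsymbol y)=(x+\|\boldsymbol y\|_2)_+$ and $\gamma=\Theta(\sqrt n)$. The unbiased quadratic estimate of $\|\boldsymbol y\|_2^2$ has variance at most $4\|\boldsymbol y\|_2^2+2n$. The square root of its positive part therefore has error $O(n^{1/4})$, and a separation of this order is enough.

Per-arm budgets also cannot be replaced by a total budget.

**Fact 1.** *On arms $0,1,\dots,n$, let $\mathcal M=\{\{0\}\}\cup2^{[n]}$. Let $w(0)=\Delta\in(0,1]$ and $w(e)=0$ otherwise. Then $\gamma^*\ge n^3/(2\pi\Delta^2)$, but there is a $1/3$-verifier that uses $O(n^2\log^3n/\Delta^2)$ pulls in total.*

Here $\mathrm{width}(\mathcal M)=n+1$ and every arm has gap $\Delta$. So CGapExp has an optimal per-arm guarantee on this instance, up to $n^{o(1)}$ and logarithmic factors. The verifier in Fact 1 does better by giving a few random arms far more pulls than the rest.

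## References

[1] Anonymous. Pure exploration of combinatorial bandits. Manuscript. See also S. Chen, T. Lin, I. King, M. R. Lyu, and W. Chen, Combinatorial pure exploration of multi-armed bandits, *NIPS*, 2014.

[2] V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[5] T. Cao and A. Krishnamurthy. Disagreement-based combinatorial pure exploration: Sample complexity bounds and an efficient algorithm. In *COLT*, 2019.

[6] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[7] L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. In *COLT*, 2017.

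[8] T. A. Courtade, M. Fathi, and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. arXiv:1703.07707, 2017.

[9] M. Fathi. Higher-order Stein kernels for Gaussian approximation. arXiv:1812.02703, 2018.

[10] V. Gabillon, A. Lazaric, M. Ghavamzadeh, R. Ortner, and P. Bartlett. Improved learning complexity in combinatorial pure exploration bandits. In *AISTATS*, 2016.

[11] A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 2002.

[12] Z. Karnin. Verification based solution for structured MAB problems. In *NIPS*, 2016.

[13] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. In *NeurIPS*, 2020.

[14] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

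[15] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[16] A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[17] A. Meisami. Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.

[18] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] Y. Wei, M. J. Wainwright, and A. Guntuboyina. The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. *Annals of Statistics*, 2019.

# A Proof of Main Result

We prove Theorem 3 and then deduce Theorem 1. The standard Gaussian facts that we need are stated in Appendix C.

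**Notations.** We may add coordinates that belong to no member of $\mathcal S$, so we assume that $n$ exceeds a large absolute constant. Put $\ell=\log n$. Call a positive quantity *moderate* if its logarithm is $O(\sqrt{\ell\log\ell})$ in absolute value. All implied constants are absolute. We use the moderate parameters
$$q=\big\lceil\sqrt{\ell/\log\ell}\,\big\rceil\ge3,\qquad \eta=\frac1{16\ell},\qquad \zeta=\Big(\frac\eta{q^2}\Big)^q,\qquad Q=8e^{\sqrt\ell},\qquad s=\frac{\zeta^2}{Q^8}.$$
For a vector or tensor, $\|\cdot\|$ is the square root of the sum of its squared entries.

## A.1 Preparatory Lemmas

**Lemma 1.** *There are $B\subseteq[n]$ and $0<\bar\sigma\le\min_{e\in B}\sigma_e$ such that $\gamma\le O(\ell^2)\,\mathbb E\,\phi(\bar\sigma\,\boldsymbol g\circ\boldsymbol\chi_B)$.*

*Proof.* Let $B_j=\{e:2^j\le\sigma_e<2^{j+1}\}$. At most $n$ of these groups are nonempty. Put $\phi_j=\phi(\boldsymbol\sigma\circ\boldsymbol g\circ\boldsymbol\chi_{B_j})$ and $\hat\gamma=\max_j\mathbb E\phi_j$.

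The positive part of a standard Gaussian has mean $1/\sqrt{2\pi}$. Hence $\|\boldsymbol\sigma\circ\boldsymbol\chi_{S\cap B_j}\|\le3\hat\gamma\,d(S)$ for all $S$ and $j$. So each $\phi_j$ is $3\hat\gamma$-Lipschitz in $\boldsymbol g$, and Lemma 9 gives $\mathbb E\max_j\phi_j\le\hat\gamma(1+3\sqrt{2\ell})$.

Fix $S$. The elements $e\in S$ with $\sigma_e\le\max_{i\in S}\sigma_i/n$ contribute at most $3\hat\gamma\|\boldsymbol g\|_1/n$ to $(\boldsymbol\sigma\circ\boldsymbol g)(S)/d(S)$. The other elements lie in $O(\ell)$ groups. Therefore $\gamma\le O(\ell^2)\hat\gamma$.

Take $B=B_j$ attaining $\hat\gamma$, and $\bar\sigma=2^j$. Raising all noise levels in $B$ to $2\bar\sigma$ can only increase the mean of the convex function $\phi$. The claim follows by homogeneity. □

**Lemma 2.** *Let $\mathcal T\subseteq2^{[n]}$ satisfy $G=\mathbb E\max_{A\in\mathcal T}g(A)>0$. There are $r>0$ and $\mathcal P\subseteq\mathcal T$ such that $r<|A\triangle A'|\le4r$ for distinct $A,A'\in\mathcal P$, and $k=\log|\mathcal P|$ satisfies $\sqrt{kr}\ge G/(6\ell)$. In particular, $k\ge\log2$.*

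*Proof.* We use chaining. Let $r_j=n2^{-j}$, and let $J\le2\ell$ be the first index with $r_J<1$. Let $K$ be the maximum of $r_j\log|\mathcal P|$ over $1\le j\le J$ and over subfamilies $\mathcal P$ whose pairwise Hamming distances lie in $(r_j,4r_j]$.

Let $\mathcal T_0$ consist of one set. For each member of $\mathcal T_{j-1}$, choose inside its ball of radius $r_{j-1}$ a maximal subfamily with pairwise distances above $r_j$. Let $\mathcal T_j$ be the union of these subfamilies. Then $\mathcal T_j$ covers $\mathcal T$ at radius $r_j$, and $\log|\mathcal T_j|\le\sum_{i=1}^jK/r_i\le2K/r_j$.

The increment of $g$ from a parent in $\mathcal T_{j-1}$ to a member of $\mathcal T_j$ has variance at most $2r_j$. So the largest increment at level $j$ has mean at most $\sqrt{8K}$. Since $\mathcal T_J=\mathcal T$, we get $G\le J\sqrt{8K}\le6\ell\sqrt K$. □

**Lemma 3.** *There is a smooth path $\boldsymbol z:[0,\zeta]\to\mathbb R^q$ such that*

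1. *$z_1(\theta)=1+\theta$;*
2. *$z_i\le0$ for $i\ge2$, and $\sum_{i\ge2}|z_i|\le\eta$;*
3. *$\sum_iz_i^j$ is constant for each $j=1,\dots,q-1$;*
4. *$\sum_i\int_0^\zeta|z_i'|\,d\theta\le1$.*

*Proof.* Let $h=\eta/q^2$, so that $\zeta=h^q$, and let
$$P(x)=(x-1)\prod_{i=1}^{q-1}\big(x+(2i-1)h\big).$$
At the points $0,-2h,\dots,-2(q-1)h$, the values of $P$ alternate in sign and have absolute value at least $h^{q-1}$. For $0\le\theta\le\zeta$ we have $0\le P(1+\theta)\le\theta e^\eta<h^{q-1}$. Hence $P(x)-P(1+\theta)$ has a root in each of the $q-1$ intervals between these points. Together with $1+\theta$, these are all its roots. We take them as the coordinates of $\boldsymbol z(\theta)$.

Property 2 holds because $\sum_{i<q}2ih\le\eta$. Only the constant coefficient of the polynomial depends on $\theta$, so Newton's identities give property 3. The roots are simple, hence smooth in $\theta$, and $z_i'=P'(1+\theta)/P'(z_i)$ never vanishes. Each root is therefore monotone, and the total variation is at most $\zeta+2qh\le1$. □

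## A.2 Indistinguishable Mixtures

The uniform distribution on an arbitrary family has no useful product structure. The next lemma finds a distribution on the family that can play the role of a product prior.

**Lemma 4.** *Let $\mathcal P,r,k$ be as in Lemma 2, and put $b=\sqrt{k/(10r)}$. There is a distribution $\mu$ on $\mathcal P$ with the following properties. Let $A\sim\mu$, $\boldsymbol\pi=\mathbb E\boldsymbol\chi_A$ and $X=b(\boldsymbol\chi_A-\boldsymbol\pi)$. Let $Y=X+\boldsymbol g$, with $\boldsymbol g$ independent of $A$. Then*

1. *$\sum_e\pi(e)(1-\pi(e))\ge r/32$;*
2. *$\mathbb E\exp\langle\boldsymbol y,X\rangle\le\exp(\|\boldsymbol y\|^2/2)$ for all $\boldsymbol y$;*
3. *$\operatorname{Var}F(Y)\le2\,\mathbb E\|\nabla F(Y)\|^2$ for all bounded smooth $F$ with bounded gradient.*

*Proof.* Identify each $A$ with the point $x=b\boldsymbol\chi_A$. Squared distances between these points are at most $2k/5$. Let $P_x=\mathcal N(x,I)$. For a distribution $\nu$ on the points, let $m_\nu$ be its mean and $H(\nu)$ its entropy, and let $P_\nu=\sum_x\nu(x)P_x$. Choose $\mu$ to maximize the continuous function
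$$\Psi(\nu)=H(\nu)-2\sum_x\nu(x)\,\mathrm{KL}(P_x\|P_\nu)-\frac12\sum_x\nu(x)\|x-m_\nu\|^2.$$
Each of the two sums lies in $[0,k/5]$. Comparing with the uniform distribution gives $H(\mu)\ge\Psi(\mu)\ge k/2$.

If an atom of $\mu$ had mass above $15/16$, then $H(\mu)<0.24+k/16<k/2$, since $k\ge\log2$. So two independent samples $A,A'$ differ with probability at least $1/16$. The sum in property 1 equals $\frac12\mathbb E|A\triangle A'|$, which proves that property.

For $\nu$ supported within the support of $\mu$, expanding each term around $\mu$ gives
$$\Psi(\nu)=\sum_x\nu(x)c(x)-\mathrm{KL}(\nu\|\mu)+2\,\mathrm{KL}(P_\nu\|P_\mu)+\tfrac12\|m_\nu-m_\mu\|^2,$$
where $c(x)=-\log\mu(x)-2\,\mathrm{KL}(P_x\|P_\mu)-\frac12\|x-m_\mu\|^2$.

Take $\nu=(1+\theta f)\mu$ with $\mathbb E_\mu f=0$, and put $\bar f=\mathbb E[f(A)\mid Y]$. Both $f$ and $\bar f$ are bounded. The two divergences are $\frac12\theta^2\mathbb Ef^2+O(|\theta|^3)$ and $\frac12\theta^2\mathbb E\bar f^2+O(|\theta|^3)$, and the last term is $O(\theta^2)$. Since $\mu$ is a maximizer, the term linear in $\theta$ vanishes for every $f$. So $c$ is constant on the support of $\mu$, and every $\nu$ supported there satisfies
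$$\mathrm{KL}(\nu\|\mu)\ \ge\ 2\,\mathrm{KL}(P_\nu\|P_\mu)+\tfrac12\|m_\nu-m_\mu\|^2.\tag{1}$$

By the Gibbs variational formula and Eq. (1),
$$\log\mathbb Ee^{\langle\boldsymbol y,X\rangle}=\sup_\nu\big[\langle\boldsymbol y,m_\nu-m_\mu\rangle-\mathrm{KL}(\nu\|\mu)\big]\le\|\boldsymbol y\|^2/2.$$
This is property 2.

Letting $\theta\to0$ in Eq. (1) gives $\mathbb E\bar f^2\le\frac12\mathbb Ef^2$. Apply this to $f(A)=\mathbb E[F(Y)\mid A]-\mathbb EF(Y)$. Then
$$\mathbb Ef^2=\mathbb E\big[\bar f\cdot(F(Y)-\mathbb EF(Y))\big]\le\big(\tfrac12\,\mathbb Ef^2\cdot\operatorname{Var}F(Y)\big)^{1/2},$$
so $\mathbb Ef^2\le\frac12\operatorname{Var}F(Y)$. On the other hand, the Gaussian Poincaré inequality applied conditionally on $A$ gives $\operatorname{Var}F(Y)\le\mathbb E\|\nabla F(Y)\|^2+\mathbb Ef^2$. Property 3 follows. □

**Lemma 5.** *Let $X_1,\dots,X_q$ be independent copies of $X$ from Lemma 4, independent of $\boldsymbol g$, and let $0<\rho\le1/4$. The laws of $\rho\sum_iz_i(\theta)X_i+\boldsymbol g$ for $\theta=0$ and $\theta=\zeta$ have total variation distance at most $\sqrt n\,(4\rho\sqrt q)^q$.*

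*Proof.* We first construct higher-order Stein kernels as in [8, 9]. Let $\psi(Y)$ be real-valued, centered and square integrable. By property 3 of Lemma 4, the map $\nabla F(Y)\mapsto\mathbb E[\psi(Y)F(Y)]$ is well defined and has norm at most $(2\mathbb E\psi^2)^{1/2}$. The Riesz representation theorem gives a vector field $\mathsf S\psi$ such that
$$\mathbb E[\psi(Y)F(Y)]=\mathbb E\langle\mathsf S\psi(Y),\nabla F(Y)\rangle,\qquad\mathbb E\|\mathsf S\psi(Y)\|^2\le2\,\mathbb E\psi(Y)^2.\tag{2}$$
Define tensors of order $j$ by $\psi_1(y)=y$, $K_j=\mathbb E\psi_j(Y)$ and $\psi_{j+1}=\mathsf S(\psi_j-K_j)$, where $\mathsf S$ acts on each entry. Property 2 of Lemma 4 gives $\mathbb E\|Y\|^2\le2n$. Hence $\mathbb E\|\psi_j(Y)\|^2\le2^jn$.

Next put $c_i=\rho z_i(\theta)$. Since $q\ge3$, the number $\sigma_0^2=1-\sum_ic_i^2$ does not depend on $\theta$, and it is at least $1/2$. The random vector in the lemma has the same law as $U+\sigma_0\boldsymbol g$, where $U=\sum_ic_iY_i$ and the $Y_i$ are independent copies of $Y$.

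Fix a measurable $f$ with values in $[0,1]$, and let $F(x)=\mathbb Ef(x+\sigma_0\boldsymbol g)$. By Lemma 11, $\|\nabla^jF(x)\|^2\le2^jj!$ for all $x$. We must bound the change in $\mathbb EF(U)$ along the path.

Apply Eq. (2) to $Y_i$, conditionally on the other copies. This gives
$$\mathbb E\langle\psi_j(Y_i),\nabla^jF(U)\rangle=\langle K_j,\mathbb E\nabla^jF(U)\rangle+c_i\,\mathbb E\langle\psi_{j+1}(Y_i),\nabla^{j+1}F(U)\rangle.$$
For $j=1$, the left-hand side is the derivative of $\mathbb EF(U)$ in $c_i$. Iterating, we obtain
$$\frac{\partial}{\partial c_i}\mathbb EF(U)=\sum_{j=1}^{q-1}c_i^{j-1}\langle K_j,\mathbb E\nabla^jF(U)\rangle+c_i^{q-1}R_i,\qquad|R_i|\le2^q\sqrt{n\,q!}.$$
The inner products in the sum do not depend on $i$. By Lemma 3, $\sum_ic_i'c_i^{j-1}=0$ for $j<q$, so these terms cancel in the derivative with respect to $\theta$. Finally, $|c_i|\le2\rho$ and $\sum_i\int|c_i'|\le\rho$. The total change is at most $\rho(2\rho)^{q-1}2^q\sqrt{n\,q!}\le\sqrt n(4\rho\sqrt q)^q$. □

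## A.3 Main Lemmas

Take $B$ and $\bar\sigma$ from Lemma 1, and rescale $\boldsymbol v$ and $\boldsymbol\sigma$ so that $\bar\sigma=1$. In this part, all vectors are supported on $B$, and $\boldsymbol1$ denotes $\boldsymbol\chi_B$.

Let $\mathcal A$ be the family of nonempty sets of the form $S\cap B$ with $S\in\mathcal S$. Define
$$\bar d(A)=\min\{d(S):S\in\mathcal S,\ S\cap B=A\},\qquad\bar\gamma=\mathbb E\phi(\boldsymbol g),\qquad\bar\omega=\max_{A\in\mathcal A}\frac{\sqrt{|A|}}{\bar d(A)}.$$
Then $\phi(\boldsymbol v)=\max_{A\in\mathcal A}v(A)_+/\bar d(A)$ and $\bar\omega\le3\bar\gamma$.

For $D>0$, let $\phi_D$ be the same maximum restricted to sets with $|A|\le D\,\bar d(A)$. An empty maximum is taken to be zero. Put $W(D)=\mathbb E\phi_D(\boldsymbol g)$.

**Lemma 6.** *There is $D>0$ such that $W(D)\ge\bar\gamma/Q^3$ and $W(D/Q)\le W(D)/8$.*

*Proof.* Let $D_j=3\sqrt n\,\bar\gamma\,Q^{-j}$. Then $W(D_0)=\bar\gamma$ and $W(D_j)\le D_j\mathbb E\|\boldsymbol g\|_\infty\le3n\bar\gamma Q^{-j}$. Suppose that $W(D_{i+1})>W(D_i)/8$ for all $i<j$. Then $(Q/8)^j\le3n$, so $j\le\sqrt\ell+1$. Hence there is a first $j$ with $W(D_{j+1})\le W(D_j)/8$, and it satisfies $W(D_j)\ge8^{-\sqrt\ell-1}\bar\gamma\ge\bar\gamma/Q^3$. □

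Fix this $D$, and set
$$W=W(D),\qquad\epsilon=\frac W{2D},\qquad t=3s^2\bar\gamma.$$
Note that $t<W/4$. Call $A\in\mathcal A$ *light* if $|A|\le(D/Q)\bar d(A)$, and *heavy* otherwise. The next lemma carries out the first step of the outline.

**Lemma 7.** *Suppose that $\bar\omega\le s^2W/(200\ell)$. There are a vector $\boldsymbol u$, numbers $\lambda\ge0$ and $d_0>0$, an integer $m$ and a family $\mathcal T\subseteq\mathcal A$ such that*
$$\mathrm{slack}(A)\triangleq\lambda\bar d(A)-u(A)+\frac\epsilon\ell|A|\log|A|$$
*has the following properties.*

1. *All $A\in\mathcal A$ have $\mathrm{slack}(A)\ge0$, and light sets have $\mathrm{slack}(A)\ge W\bar d(A)/4$.*
2. *Every $A\in\mathcal T$ is heavy and satisfies $|A|=m$, $\bar d(A)\le d_0$ and $\mathrm{slack}(A)\le td_0$.*
3. *$\mathbb E\max_{A\in\mathcal T}g(A)\ge sWd_0/32$.*

*Proof.* Define the convex function
$$\Phi(\boldsymbol v)=\max_{A\in\mathcal A}\frac{\big(v(A)-\frac\epsilon\ell|A|\log|A|\big)_+}{\bar d(A)},$$
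and let $E(x)=\mathbb E\Phi(x\boldsymbol g)$. Since $\Phi\ge\phi_D-\epsilon D$, we have $E(1)\ge W/2$. The function $E$ is convex with $E(0)=0$. Also, $\Phi(x\boldsymbol g)\le\Phi(\boldsymbol g)+(x-1)\phi(\boldsymbol g)$ for $x\ge1$. Therefore
$$E\big(\sqrt{1+s^2}\big)-E(1)\ge s^2W/6,\qquad E\big(\sqrt{1+4s^2}\big)-E(1)\le2s^2\bar\gamma.\tag{3}$$

Let $\boldsymbol u$ and $\boldsymbol g$ be independent standard Gaussian vectors. Consider $\Phi(\boldsymbol u)$, $\Phi(\boldsymbol u+s\boldsymbol g)$, $\Phi(\boldsymbol u+2s\boldsymbol g)$ and $\phi_{D/Q}(\boldsymbol u)$. By Lemma 9, each has variance at most $2\bar\omega^2$. By Chebyshev's inequality, all four are within $4\bar\omega$ of their means with probability at least $1/2$. Fix $\boldsymbol u$ for which this event has conditional probability at least $1/2$, and put $\lambda=\Phi(\boldsymbol u)$.

All slacks are nonnegative by the definition of $\Phi$. For a light set,
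$$\mathrm{slack}(A)/\bar d(A)\ge\lambda-\phi_{D/Q}(\boldsymbol u)\ge W/2-W/8-8\bar\omega\ge W/4.$$
This proves property 1.

Put $f(x)=\Phi(\boldsymbol u+x\boldsymbol g)-\lambda$. On the event above, Eq. (3) gives $f(s)\ge s^2W/8$ and $f(2s)\le t$. Let $A$ attain $\Phi(\boldsymbol u+s\boldsymbol g)$, which is positive. Then
$$f(s)=\frac{s\,g(A)-\mathrm{slack}(A)}{\bar d(A)},\qquad f(2s)\ge2f(s)+\frac{\mathrm{slack}(A)}{\bar d(A)}.$$
So $g(A)/\bar d(A)\ge sW/8$, and $A$ belongs to $\mathcal T'=\{A\in\mathcal A:\mathrm{slack}(A)\le t\bar d(A)\}$. Consequently,
$$\mathbb E\max_{A\in\mathcal T'}g(A)_+/\bar d(A)\ge sW/16.\tag{4}$$
Every set in $\mathcal T'$ is heavy, because $t<W/4$.

Round each $1/\bar d(A)\in(0,\bar\omega]$ down to a multiple $\alpha(A)$ of $\bar\omega/n$. This lowers the left-hand side of Eq. (4) by at most $\bar\omega$. Partition $\mathcal T'$ according to $|A|$ and $\alpha(A)$, which gives at most $n(n+1)$ classes. The maximum of $\alpha(A)g(A)$ over a class is $\bar\omega$-Lipschitz and has nonnegative mean. Apply Lemma 9 to these maxima and the constant zero. Some class $\mathcal T$, with common value $\alpha$, satisfies
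$$\alpha\,\mathbb E\max_{A\in\mathcal T}g(A)\ge sW/16-\bar\omega-3\bar\omega\sqrt\ell\ge sW/32.$$
In particular $\alpha>0$. Properties 2 and 3 hold with $d_0=1/\alpha$. □

**The hard vectors.** Assume the hypothesis of Lemma 7. Apply Lemma 2 to $\mathcal T$, and then Lemma 4 to the resulting family $\mathcal P$. We obtain $r,k,b,\mu,\boldsymbol\pi$ with
$$br=\sqrt{kr/10}\ \ge\ \frac{sWd_0}{640\,\ell}.\tag{5}$$
Set
$$a=\max\Big\{\frac{2\epsilon}{1-\eta},\ \frac{128\,td_0}{\zeta r}\Big\}.$$
For $\theta\in\{0,\zeta\}$, write $z_i=z_i(\theta)$. Draw $A_1,\dots,A_q$ independently from $\mu$, and define
$$\boldsymbol v=\boldsymbol u-\frac{\epsilon\log m}\ell\boldsymbol1-2\epsilon(\boldsymbol1-\boldsymbol\pi)+a\sum_{i=1}^qz_i(\boldsymbol\chi_{A_i}-\boldsymbol\pi).\tag{6}$$
Only the last sum is random or depends on $\theta$. We write $\Pr_\theta$ and $\mathbb E_\theta$ for the resulting probabilities and expectations. Also define
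$$\boldsymbol p=(az_1-2\epsilon)(\boldsymbol\chi_{A_1}-\boldsymbol\pi)+a\sum_{i\ge2}z_i(\boldsymbol\chi_{A_i}-\boldsymbol\pi),\qquad\Xi=p(A_1).$$
For a set $A\in\mathcal A$ of size $j$, substituting these definitions gives
$$v(A)-\lambda\bar d(A)=p(A)-\mathrm{slack}(A)+\frac\epsilon\ell\,j\log\frac jm-2\epsilon|A\setminus A_1|.\tag{7}$$

The next lemma shows that the single number $\Xi$ controls all the inequalities.

**Lemma 8.** *For $\theta\in\{0,\zeta\}$, the following hold.*

1. *$0\le\Xi\le8ar$ always, and $\mathbb E_\zeta\Xi-\mathbb E_0\Xi\ge\zeta ar/32$.*
2. *$v(A_1)-\lambda\bar d(A_1)\ge\Xi-td_0$ always.*
3. *With probability at least $1-\zeta/4096$, every $A\in\mathcal A$ satisfies $v(A)-\lambda\bar d(A)\le\Xi|A|/m$.*

*Proof.* We begin with the signs of $\boldsymbol p$. Put $a_1=az_1-2\epsilon$. The choice of $a$ gives $a_1\ge a\eta$. Recall that $z_2,\dots,z_q$ are nonpositive and have total absolute value at most $\eta$. Therefore
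$$p(e)\ge(a_1-a\eta)(1-\pi(e))\ge0\quad\text{for }e\in A_1,\qquad p(e)\le-(a_1-a\eta)\pi(e)\le0\quad\text{for }e\notin A_1.$$
It follows that $\Xi\ge0$ and
$$p(A)\le\Xi\quad\text{for all }A.\tag{8}$$

Since $\|\boldsymbol\chi_{A_i}-\boldsymbol\pi\|_1\le4r$, we have $\Xi\le8ar$. By independence, the terms with $i\ge2$ contribute nothing to the mean of $\Xi$. So
$$\mathbb E_\theta\Xi=\big(a(1+\theta)-2\epsilon\big)\sum_e\pi(e)(1-\pi(e)).$$
Part 1 now follows from Lemma 4. Part 2 follows from Eq. (7) with $A=A_1$.

For part 3, consider the event
$$\xi=\Big\{\forall A\in\mathcal A,\quad p(A)\le\frac\epsilon{2\ell}\max\big\{|A|,\ (D/Q)\,\bar d(A)\big\}\Big\}.$$
We bound its probability in two cases.

**Case (1): $a=2\epsilon/(1-\eta)$.** Here $a_1=a(\theta+\eta)\le2a\eta$. Hence $\|\boldsymbol p\|_\infty\le3a\eta\le8\epsilon\eta=\epsilon/(2\ell)$, and $\xi$ always occurs.

**Case (2): $a=128\,td_0/(\zeta r)$.** By Eq. (5) and Lemma 6, $a/b=O(s\ell Q^3/\zeta)$. By independence, the vector $b\boldsymbol p/(2a)$ satisfies the bound in property 2 of Lemma 4. Lemma 10 then gives $\mathbb E\phi(\boldsymbol p)=O(\bar\gamma a/b)$. If $\xi$ fails, then $\phi(\boldsymbol p)>\epsilon D/(2\ell Q)=W/(4\ell Q)$. By Markov's inequality,
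$$\Pr\nolimits_\theta[\neg\xi]=O(s\ell^2Q^7/\zeta)=O(\ell^2\zeta/Q)\le\zeta/4096,$$
since $n$ is large.

Now assume that $\xi$ occurs, and fix $A\in\mathcal A$ of size $j$.

Suppose first that $j\ge m$. The mean value theorem gives $j\log(j/m)\le(1+\ell)(j-m)\le2\ell|A\setminus A_1|$. By Eq. (8), the right-hand side of Eq. (7) is then at most $\Xi\le\Xi j/m$.

Suppose next that $j<m$. Then $j\log(j/m)\le-j(m-j)/m$. By Eq. (7), it suffices to show that
$$p(A)-\frac{\Xi j}m\ \le\ \mathrm{slack}(A)+\frac\epsilon\ell\cdot\frac{j(m-j)}m.\tag{9}$$

- If $j\ge m/2$, then Eq. (8) bounds the left-hand side by $\Xi(m-j)/m$. Since $A_1$ is heavy, $\xi$ gives $\Xi\le\epsilon m/(2\ell)\le\epsilon j/\ell$.
- If $j<m/2$ and $A$ is heavy, then $\xi$ gives $p(A)\le\epsilon j/(2\ell)\le\epsilon j(m-j)/(\ell m)$.
- If $A$ is light, then $\xi$ and Lemma 7 give $p(A)\le W\bar d(A)/(4\ell Q)\le\mathrm{slack}(A)$.

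Eq. (9) holds in each case. □

## A.4 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* Suppose that such a test exists. Our hard vectors will be deterministic outside $B$, so those observations can be simulated. Inside $B$ all noise levels are at least 1, and extra noise can be added. We may therefore assume that the test observes the coordinates in $B$ with unit noise.

The ratio $W/\gamma$ is moderate by Lemmas 1 and 6. Since $C$ is large, it suffices to derive a contradiction using alternatives whose value of $\phi$ is at least a moderate multiple of $W$.

**Case (1): $\bar\omega>s^2W/(200\ell)$.** Let $A$ attain $\bar\omega$. The vector $\boldsymbol\chi_A/(2\sqrt{|A|})$ has $\phi\ge\bar\omega/2$, so it must be rejected. The zero vector must be accepted. By Pinsker's inequality, their observation laws have total variation distance at most $1/4<1/3$. This is a contradiction.

**Case (2): $\bar\omega\le s^2W/(200\ell)$.** We use the hard vectors of Section A.3. Put $\beta=\zeta/256$ and $h=\zeta ar/64$. The choice of $a$ gives $h\ge2td_0$. By part 1 of Lemma 8,
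$$\int_0^{8ar}\Big(\Pr\nolimits_\zeta[\Xi\ge x+h]-\Pr\nolimits_0[\Xi>x]\Big)dx\ \ge\ \mathbb E_\zeta\Xi-h-\mathbb E_0\Xi\ \ge\ h.$$
So we can fix $x$ such that
$$\Pr\nolimits_\zeta[\Xi\ge x+h]-\Pr\nolimits_0[\Xi>x]\ \ge\ \frac h{8ar}=\frac\beta2.\tag{10}$$

The majority of $R=O(\log(1/\zeta))$ independent runs of the test has both error probabilities at most $\beta/16$. The average of the $R$ observations is a sufficient statistic. We may thus regard the majority as a randomized test with noise level $1/\sqrt R$ on $B$.

Set
$$\rho=\frac1{4\sqrt q}\Big(\frac\beta{4\sqrt n}\Big)^{1/q},\qquad\kappa=\frac{\rho b}{a\sqrt R},\qquad\boldsymbol v'=\kappa\Big(\boldsymbol v-\frac xm\boldsymbol\chi_B-\lambda\boldsymbol d\Big).$$
Both $R$ and $\rho$ are moderate, and $\boldsymbol v'$ is deterministic outside $B$. We run the majority test on $\boldsymbol v'$.

Suppose that $\Xi\le x$ and that the conclusion of part 3 of Lemma 8 holds. If $A=S\cap B$ is nonempty, then $d(S)\ge\bar d(A)$, and so $v'(S)\le0$. If $S\cap B$ is empty, then $v'(S)=-\kappa\lambda d(S)\le0$. Hence $\phi(\boldsymbol v')=0$.

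Suppose instead that $\Xi\ge x+h$. Choose $S$ with $S\cap B=A_1$ and $d(S)=\bar d(A_1)\le d_0$. By part 2 of Lemma 8, $v'(S)\ge\kappa(h-td_0)\ge\kappa h/2$. Using Eq. (5), we obtain
$$\phi(\boldsymbol v')\ \ge\ \frac{\kappa h}{2d_0}=\frac{\rho\,\zeta\,br}{128\,d_0\sqrt R}\ \ge\ \frac{\rho\,\zeta\,s}{128\cdot640\,\ell\sqrt R}\,W.$$
This is a moderate multiple of $W$, so $\boldsymbol v'$ must be rejected.

Combining these two observations gives
$$\Pr\nolimits_\zeta[\text{reject}]\ge\Pr\nolimits_\zeta[\Xi\ge x+h]-\frac\beta{16},\qquad\Pr\nolimits_0[\text{reject}]\le\Pr\nolimits_0[\Xi>x]+\frac{2\beta}{16}.$$
By Eq. (10), these probabilities differ by at least $5\beta/16$.

On the other hand, multiply the observation on $B$ by $\sqrt R$. By Eq. (6), the result is $\rho\sum_iz_i(\theta)X_i+\boldsymbol g$ plus a fixed vector that does not depend on $\theta$. By Lemma 5, the two rejection probabilities differ by at most $\sqrt n(4\rho\sqrt q)^q=\beta/4$. This is a contradiction. □

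*Proof of Theorem 1.* Let $\boldsymbol y=\boldsymbol\chi_{[n]}-2\boldsymbol\chi_{M_*}$. Take
$$\mathcal S=\{M\triangle M_*:M\in\mathcal M,\ M\ne M_*\},\qquad\boldsymbol d=-\boldsymbol y\circ\boldsymbol w,\qquad\sigma_e=\tau_e^{-1/2}.$$
For $\boldsymbol w'=\boldsymbol w+\boldsymbol y\circ\boldsymbol v$ and $S=M\triangle M_*$, we have $\Delta_{\boldsymbol w'}(M)=d(S)-v(S)$. Thus $\boldsymbol w'\in\mathrm{Easy}(\boldsymbol w)$ exactly when $\phi(\boldsymbol v)=0$, and $M_*$ is non-optimal exactly when $\phi(\boldsymbol v)>1$. The quantity $\gamma$ in Theorem 3 equals $\gamma(\boldsymbol w,\boldsymbol\tau)$. Write $\omega=\omega(\boldsymbol w,\boldsymbol\tau)$.

(a) Write $\bar{\boldsymbol w}=\boldsymbol w'+\boldsymbol y\circ\boldsymbol\sigma\circ\boldsymbol g$. Each of $\phi(\pm\boldsymbol\sigma\circ\boldsymbol g)$ is $\omega$-Lipschitz in $\boldsymbol g$. By Lemma 9, each exceeds $1/2$ with probability at most $\delta$.

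If $\boldsymbol w'\in\mathrm{Easy}(\boldsymbol w)$ and $\phi(\boldsymbol\sigma\circ\boldsymbol g)\le1/2$, then $\Delta_{\bar{\boldsymbol w}}(M)\ge\Delta_{\boldsymbol w}(M)/2>0$ for all $M\ne M_*$. So the algorithm accepts, and $M_*$ is the unique empirical maximizer. If some $M$ has $\Delta_{\boldsymbol w'}(M)<0$, then acceptance forces $\phi(-\boldsymbol\sigma\circ\boldsymbol g)>1/2$.

(b) A $\boldsymbol\tau$-bounded algorithm can be run on a table holding $\tau_e$ rewards of each arm $e$. The empirical means are sufficient for this table. Hence the verifier is a randomized test based on $\boldsymbol v+\boldsymbol\sigma\circ\boldsymbol g$. If $\gamma>L$, it would contradict Theorem 3. So $\gamma\le L$.

It remains to bound $\omega$. Let $S$ attain it. For $c>1$, choose $\boldsymbol v$ proportional to $\boldsymbol\sigma\circ\boldsymbol\sigma\circ\boldsymbol\chi_S$ with $v(S)=c\,d(S)$. The observation laws at $\boldsymbol0$ and $\boldsymbol v$ have divergence $c^2/(2\omega^2)$. Their acceptance probabilities are at least $1-\delta$ and at most $\delta$. By data processing and the inequality $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$ for the binary divergence [14],
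$$\frac{c^2}{2\omega^2}\ge\log\frac1{2.4\delta}\ge\frac15\log\frac1\delta.$$
Letting $c\to1$ gives $\omega\sqrt{2\log(1/\delta)}\le\sqrt5<3$. □

# B Proofs of Theorem 2 and Fact 1

*Proof of Theorem 2.* Run the given algorithm, and interrupt it if it tries to exceed $\boldsymbol\tau$. Accept if it stops without interruption and outputs $M_*$. This is a $\boldsymbol\tau$-bounded $2\delta$-verifier. By Theorem 1,
$$(L+3)^2\sum_e\tau_e\ \ge\ \Gamma_{2\delta}(\boldsymbol w,\boldsymbol\tau)^2\sum_e\tau_e\ \ge\ \gamma^*+2\rho^*\log(1/2\delta).$$

For the converse, take a real allocation of total $O(\gamma^*)$ with $\gamma\le1/4$. Take another of total $O(\rho^*\log(1/\delta))$ with $\omega\sqrt{2\log(2/\delta)}\le1/4$. Add them and round up. Run Algorithm 1 with this allocation, and output $M_*$ if it accepts. Otherwise, run any $\delta/2$-correct algorithm. Theorem 1(a) gives both $\delta$-correctness and the per-arm guarantee. □

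*Proof of Fact 1.* We have $\gamma(\boldsymbol w,\boldsymbol\tau)\ge\sum_{e=1}^n\tau_e^{-1/2}/(\sqrt{2\pi}\,\Delta)$. Hölder's inequality then gives the bound on $\gamma^*$.

For the verifier, it suffices to estimate $w'(0)-\sum_{e=1}^nw'(e)_+$ to within $\Delta/3$. This quantity is at least $\Delta$ on $\mathrm{Easy}(\boldsymbol w)$, and it is negative when $\{0\}$ is not optimal. We use the randomized telescoping method of [18].

Let $J=\lceil\log_2n\rceil$, and let $N$ be a positive integer. Independently for each $e\in[n]$, draw $J_e\in\{0,\dots,J\}$ with $\Pr[J_e\ge j]=2^{-j}$, and pull the arm $2^{J_e}N$ times. Let $f_j$ be the positive part of the mean of its first $2^jN$ rewards. Estimate $w'(e)_+$ by
$$f_0+\sum_{j=1}^{J_e}2^j(f_j-f_{j-1}).$$
The estimate has mean $\mathbb Ef_J$, so its bias is at most $(nN)^{-1/2}$. Since $\mathbb E(f_j-f_{j-1})^2\le1/(2^jN)$, its standard deviation is at most $(J+1)/\sqrt N$.

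Pull arm 0 another $N$ times. The overall root mean square error is at most $(J+3)\sqrt{n/N}$. So some $N=O(n\log^2n/\Delta^2)$ gives the required accuracy with probability $9/10$. The expected number of pulls is at most $(n+1)(J+1)N$. Interrupting at ten times this number adds at most $1/10$ to the error probability. □

# C Technical Lemmas

**Lemma 9** (Gaussian concentration [3]). *If $F$ is Lipschitz, then $\operatorname{Var}F(\boldsymbol g)\le\mathbb E\|\nabla F(\boldsymbol g)\|^2$. If $F,F_1,\dots,F_N$ are $c$-Lipschitz and $x\ge0$, then*
$$\Pr[F(\boldsymbol g)>\mathbb EF(\boldsymbol g)+x]\le e^{-x^2/(2c^2)},\qquad\mathbb E\max_iF_i(\boldsymbol g)\le\max_i\mathbb EF_i(\boldsymbol g)+c\sqrt{2\log N}.$$

**Lemma 10** (Talagrand's comparison inequality [19, Corollary 8.6.3]). *There is an absolute constant $c$ with the following property. If $\mathbb E\exp\langle\boldsymbol y,X\rangle\le\exp(\|\boldsymbol y\|^2/2)$ for all $\boldsymbol y$, then every finite $T\subseteq\mathbb R^n$ satisfies*
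$$\mathbb E\max_{\boldsymbol y\in T}\langle\boldsymbol y,X\rangle\le c\,\mathbb E\max_{\boldsymbol y\in T}\langle\boldsymbol y,\boldsymbol g\rangle.$$

**Lemma 11** (Parseval's identity for Hermite polynomials). *Let $f$ be bounded and measurable, let $\sigma>0$, and let $F(x)=\mathbb Ef(x+\sigma\boldsymbol g)$. Then, for all $x$,*
$$\sum_{j\ge0}\frac{\sigma^{2j}}{j!}\|\nabla^jF(x)\|^2=\mathbb Ef(x+\sigma\boldsymbol g)^2.$$
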